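# Dimension-Independent Convergence Exponents for Point-Based Reachability Analysis of Stable Partially Observable Stochastic Hybrid Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Point-based value iteration (PBVI) gives a lower bound on the probability that a partially observable stochastic hybrid system can be kept safe. Lesser and Oishi bounded its error over $T$ steps by $T\delta$, where $\delta$ is the covering radius of the chosen points in an infinite dimensional set of sufficient statistics. This leaves open how many points are needed. We consider systems with finitely many inputs and observations whose continuous state follows a stable linear map, plus a bounded drift and nondegenerate Gaussian noise. The linear map and noise covariance are common to all modes, and the initial density is square integrable relative to the stationary Gaussian law. We prove that $N$ suitably chosen points give the maximal safety probability with error $O(TN^{-1/\kappa})$, where $\kappa$ depends neither on the dimension of the state nor on the safe set. Modes may be hidden, and the drift, switching law, sensor and safe set need only be measurable. Our value of $\kappa$ is exponential in the ratio of the squared drift to the stability margin, and we prove that such growth is unavoidable.

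## I. Introduction

Safety verification of a stochastic hybrid system asks for the largest probability with which a controller can keep the state in a prescribed set [2]. When the controller sees only noisy measurements, the model is a partially observable discrete time stochastic hybrid system (PODTSHS). The problem then becomes a partially observable Markov decision process (POMDP) with a multiplicative cost, whose sufficient statistic is a measure on the hybrid state space [3].

Lesser and Oishi [1] adapted point-based value iteration to this problem. Their Theorem 1, modeled on the finite state analysis in [4], bounds the error after $t$ backups by $t\delta(\tilde\Sigma)$. Here $\delta(\tilde\Sigma)$ is the $L^1$ covering radius of the point set $\tilde\Sigma$. Related analyses weight the points by their reachability [5], or express the cost of planning through a covering number [6]. To turn any of these bounds into a rate, one must know how many points are required.

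The general answers are expensive. Enumerating histories, or sampling a search tree as in [10], has a cost exponential in the horizon. Finite state abstractions [7] and belief quantization [8] converge. However, a grid on $\mathbb R^n$ has exponentially many cells, so a cover of the resulting belief simplex is doubly exponential in $n$. Planning is exponential only in the rank for models of finite rank [9], but Gaussian transition kernels generally have infinite rank.

Better bounds are available when the filter forgets its initial condition. Finite window controllers are then nearly optimal [11], [12], and an observability condition gives quasipolynomial planning for finite POMDPs [13]. Dimension-free forgetting is known for linear signals with log-concave likelihoods [14]. Hidden modes, state dependent switching and nonconvex safe sets can violate these hypotheses.

This paper obtains a polynomial rate, with an exponent independent of $n$, from stability of the continuous dynamics. First, we replace the covering radius in [1] by a probability weighted distance. We show that this distance is polynomially small in the number of points when the dynamics map $L^{4/3}$ densities boundedly into $L^4$ and the initial density is in $L^2$ (Theorem 1). Second, we verify the condition on the dynamics, with constants free of $n$, for a stable linear map with bounded drift and Gaussian noise (Theorem 2). The dimension then affects the number of points only through a power of the logarithm of the $L^2$ norm of the initial density. Third, we show that the exponent must grow exponentially in $\Delta^2/(1-a)$, as our upper bound does, where $\Delta$ bounds the drift and $a$ is the contraction factor (Theorem 3). The error is measured at the initial distribution, and in expectation along every policy at later times.

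The proof uses Nelson's hypercontractive inequality [16]. A link between such inequalities and the spectrum of a single reversible Markov operator was established by Miclo [17]. Here we need a quantitative statement for products of operators conditioned on observations. Obtaining covers from the contraction of $k$-dimensional volumes is a standard method for attractors [18], and Lyapunov exponents are used in [19] to study the dimension of finite state filters. The lower bound is a counting argument of the kind used in one-way communication complexity. Other memory lower bounds for POMDPs appear in [15].

Section II recalls the model and the algorithm. Section III proves the error bounds and describes how to generate points. Section IV treats temperature regulation and the lower bound, and Section V concludes.

## II. Background

### A. Reachability for PODTSHS

**Definition 1.** A PODTSHS consists of

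1. a state space $\mathcal S=\mathbb R^n\times\mathcal Q$, with $N_q=|\mathcal Q|$ finite;
2. finite sets $\mathcal U$ of inputs and $\mathcal Y$ of observations, with $|\mathcal Y|\ge2$;
3. a Borel transition kernel $\tau(ds'\mid s,u)=T_x(dx'\mid s,q',u)\,T_q(q'\mid s,u)$;
4. a Borel observation kernel $\psi(y\mid s',u)$;
5. an initial distribution $\rho$.

We write $B=|\mathcal U||\mathcal Y|$. A policy $\pi$ chooses $u_t$ as a function of $y_1,\dots,y_t$. For a Borel safe set $K$ with $\rho(K)>0$, let
$$r_K(\pi)=\mathbb P^\pi[s_t\in K\text{ for }t=0,\dots,T].$$

**Problem 1.** Determine how many points PBVI needs in order to compute $\max_\pi r_K(\pi)$, and a policy attaining it, to within a given error.

### B. The Equivalent POMDP

For a finite signed measure $\sigma$, let $\|\sigma\|_1$ be its total variation norm and $\langle\alpha,\sigma\rangle=\int\alpha\,d\sigma$. The unnormalized sufficient statistic starts from $\sigma_0=\mathbf 1_K\rho$ and is updated by
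$$(\Phi_{y,u}\sigma)(ds')=\psi(y\mid s',u)\int_K\tau(ds'\mid s,u)\,\sigma(ds).$$
This is the operator of [1] without its constant factor, which cancels in the dynamic program
$$V_T^*(\sigma)=\sigma(K),\qquad V_t^*=H[V_{t+1}^*],\qquad H[V](\sigma)=\max_u\sum_yV(\Phi_{y,u}\sigma).$$

A *word* $w$ is a finite sequence of input-observation pairs, and $\Phi_w$ is the composition of the corresponding updates. Let $\pi[t]$ be the set of $|\mathcal Y|^t$ words of length $t$ whose inputs are those prescribed by $\pi$. Induction on $t$ gives
$$H^t[V](\sigma)=\max_\pi\sum_{w\in\pi[t]}V(\Phi_w\sigma),\qquad \sum_{w\in\pi[t]}\|\Phi_w\sigma\|_1\le\|\sigma\|_1. \tag{1}$$
The inequality holds for signed measures as well. In particular, $V_0^*(\sigma_0)=\max_\pi r_K(\pi)$. The operator $H$ is monotone and subadditive.

We denote by $\Sigma$ the set of all nonzero measures $\Phi_w\sigma_0$, normalized to have mass one.

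### C. Point-Based Value Iteration

Fix a finite nonempty set $\tilde\Sigma$ of probability measures, and put $\tilde\Gamma_T=\{\mathbf 1_K\}$. Given $\tilde\Gamma_{t+1}$, consider the functions
$$\alpha=\sum_y\Phi_{y,u}^*\alpha_y,\qquad u\in\mathcal U,\quad \alpha_y\in\tilde\Gamma_{t+1}, \tag{2}$$
where $\Phi^*$ denotes the adjoint. They take values in $[0,1]$. For each $\tilde\sigma\in\tilde\Sigma$, the backup selects one of them that maximizes $\langle\alpha,\tilde\sigma\rangle$. The selected functions form $\tilde\Gamma_t$, and
$$\tilde V_t(\sigma)=\max_{\alpha\in\tilde\Gamma_t}\langle\alpha,\sigma\rangle.$$

Each function in (2) specifies an input, and a successor for each observation. Hence $\tilde V_0(\sigma_0)$ is exactly the safety probability of a controller whose memory at time $t$ is an element of $\tilde\Gamma_t$. We measure the error by
$$\epsilon_t=H^t[V_t^*-\tilde V_t](\sigma_0).$$
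Thus $\epsilon_0$ is the error in Problem 1. By (1), $\epsilon_t$ is the largest expected error at time $t$ under any policy.

## III. Point-Based Value Iteration in High Dimension

### A. Properties of the Value Function

Let
$$d_{\tilde\Sigma}(\sigma)=\min\{\|\sigma-\lambda\tilde\sigma\|_1:\lambda\ge0,\ \tilde\sigma\in\tilde\Sigma\},$$
with the convention $d_\emptyset(\sigma)=\|\sigma\|_1$. This function is positively homogeneous, 1-Lipschitz, and at most $\|\sigma\|_1$.

**Lemma 1.** *For every PODTSHS and every $\tilde\Sigma$,*
$$0\le V_t^*-\tilde V_t\le\sum_{j=t}^{T-1}H^{j-t}[d_{\tilde\Sigma}],\qquad\text{and hence}\qquad \epsilon_t\le\sum_{j=t}^{T-1}H^j[d_{\tilde\Sigma}](\sigma_0).$$

*Proof:* The value $H[\tilde V_{t+1}](\sigma)$ is the maximum of $\langle\alpha,\sigma\rangle$ over (2). So $\tilde V_t\le H[\tilde V_{t+1}]$, and $\tilde V_t\le V_t^*$ by induction. Let $\alpha$ attain this maximum, and let $\tilde\alpha$ be the backup at $\tilde\sigma$. Since $\langle\alpha-\tilde\alpha,\tilde\sigma\rangle\le0$,
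$$H[\tilde V_{t+1}](\sigma)-\tilde V_t(\sigma)\le\langle\alpha-\tilde\alpha,\sigma-\lambda\tilde\sigma\rangle\le\|\sigma-\lambda\tilde\sigma\|_1$$
for all $\lambda\ge0$. Therefore $V_t^*-\tilde V_t\le d_{\tilde\Sigma}+H[V_{t+1}^*-\tilde V_{t+1}]$. Iterate, using monotonicity and subadditivity. ∎

The one-step estimate is that of [1], [4]. The proof of [1, Theorem 1] uses the covering radius $\delta(\tilde\Sigma)=\sup_{\sigma\in\Sigma}\min_{\tilde\sigma\in\tilde\Sigma}\|\sigma-\tilde\sigma\|_1$. On $\Sigma$, every term of the first sum in Lemma 1 is at most $\delta(\tilde\Sigma)$, which recovers that theorem. We will estimate the terms directly.

### B. Approximating the Sufficient Statistic

Given a reference probability measure $\gamma$ on $\mathcal S$, we identify a function $g$ with the measure $g\gamma$ and write $\|g\|_p$ for its norm in $L^p(\gamma)$.

*Assumption 1:* There are a probability measure $\gamma$, an integer $m\ge1$, and constants $M\ge1$ and $D\ge2$ with the following properties. The measure $\sigma_0$ has a density with $\|\sigma_0\|_2\le D$. For every word $b$ of length $m$ and every $g\in L^{4/3}(\gamma)$, the measure $\Phi_bg$ has a density, and
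$$\|\Phi_bg\|_4\le M\|g\|_{4/3}. \tag{3}$$

This assumption is in force throughout the subsection. We call words of length $m$ *blocks*, and set $\Theta=M|\mathcal Y|^m\ge2$. For $h\ge0$, applying Hölder's inequality to $fh=(f\sqrt h)\sqrt h$ in (3) gives
$$\|\Phi_b(fh)\|_4\le M\Big(\int f^2h\,d\gamma\Big)^{1/2}\|h\|_2^{1/2}. \tag{4}$$

**Lemma 2.** *If $h\ge0$, $\|h\|_1\le1$ and $\|h\|_2<\infty$, then for every policy $\pi$ and every $j\ge0$,*
$$\sum_{w\in\pi[jm]}\|\Phi_wh\|_2\le\Theta^2\|h\|_2^{2^{-j}}.$$

*Proof:* Denote the sum by $E_j$. By (4) with $f=1$, the Cauchy–Schwarz inequality and (1),
$$E_{j+1}\le\Theta\sum_{w\in\pi[jm]}\|\Phi_wh\|_1^{1/2}\|\Phi_wh\|_2^{1/2}\le\Theta\sqrt{E_j}.$$
The claim follows by induction from $E_0=\|h\|_2$. ∎

Inequality (3) concerns a single pair of exponents. To iterate it, we use reference measures that follow the observations. Let $J$ be the least positive integer such that
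$$k:=2^{J+1}\ge2^{17}(\Theta J)^8. \tag{5}$$
Then $J=O(\ln\Theta)$, and minimality gives $k\le2^{18}(\Theta J)^8$. Put $\eta=1/(J|\mathcal Y|^m)$, so that $M/\eta=\Theta J$. For a sequence of blocks $b_1,b_2,\dots$, define
$$g_0=1,\qquad g_j=\Phi_{b_j}g_{j-1}+\eta\|g_{j-1}\|_1,\qquad \nu_j=\frac{g_j\gamma}{\|g_j\|_1},\qquad R_jf=\frac{\Phi_{b_j}(fg_{j-1})}{g_j}. \tag{6}$$

**Lemma 3.** *For every $i\ge0$, the product $R_{i+J}\cdots R_{i+1}$ maps $L^2(\nu_i)$ into $L^k(\nu_{i+J})$ with norm at most $C=4(\Theta J)^4$.*

*Proof:* Let $h_j=g_j/\|g_j\|_1$ and $Z_j=\|g_j\|_1/\|g_{j-1}\|_1$. Then $Z_j\ge\eta$ and $Z_jh_j=\Phi_{b_j}h_{j-1}+\eta$. By (4) with $f=1$, and because $\|h_{j-1}\|_2\ge1$,
$$\|h_j\|_2\le\Theta J\|h_{j-1}\|_2^{1/2}+1\le2\Theta J\|h_{j-1}\|_2^{1/2}.$$
Since $h_0=1$, it follows that $\|h_j\|_2\le(2\Theta J)^2$ for all $j$. Next,
$$\int|R_jf|^4d\nu_j=\frac1{Z_j}\int\frac{|\Phi_{b_j}(fh_{j-1})|^4}{(\Phi_{b_j}h_{j-1}+\eta)^3}\,d\gamma\le\eta^{-4}\|\Phi_{b_j}(fh_{j-1})\|_4^4.$$
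By (4), $R_j$ therefore maps $L^2(\nu_{j-1})$ into $L^4(\nu_j)$ with norm at most $C_0=2(\Theta J)^2$.

The operator $R_j$ is positive and $R_j1\le1$. Jensen's inequality gives $|R_jf|^p\le R_j(|f|^p)$ for $p\ge1$. Consequently,
$$\|R_jf\|_{L^{4p}(\nu_j)}\le C_0^{1/p}\|f\|_{L^{2p}(\nu_{j-1})}.$$
Apply this successively with $p=1,2,4,\dots,2^{J-1}$. The final exponent is $2^{J+1}=k$, and the constants multiply to at most $C_0^2=C$. ∎

The exponent $k$ grows exponentially in $J$, while the norm $C$ grows only polynomially. A standard net argument converts this gap into contraction of volumes.

**Lemma 4.** *Let $\nu$ be a probability measure and $k\ge2$ an integer. Suppose $R$ maps a real Hilbert space into $L^k(\nu)$ with norm at most $C$. Then, as a map into $L^2(\nu)$, it multiplies $k$-dimensional volumes by at most $(10C/\sqrt k)^k$.*

*Proof:* Take orthonormal vectors $f_1,\dots,f_k$, and let $X=(Rf_1,\dots,Rf_k)$, a function with values in $\mathbb R^k$. For each unit vector $\theta\in\mathbb R^k$ we have $\int|\theta\cdot X|^kd\nu\le C^k$. The unit sphere has a $\frac12$-net with at most $5^k$ points, and $|X|\le2\max_\theta|\theta\cdot X|$ over this net. Thus $\int|X|^kd\nu\le(10C)^k$, and
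$$\sum_{i=1}^k\|Rf_i\|_{L^2(\nu)}^2=\int|X|^2d\nu\le100C^2.$$
The volume spanned by the $Rf_i$ is at most the product of their norms. By the inequality of arithmetic and geometric means, this is at most $(100C^2/k)^{k/2}$. ∎

For $\delta\in(0,\frac12]$, set
$$\Lambda=4\Theta^2/\delta,\qquad L=\lceil\ln(6\Lambda/\delta)\rceil,\qquad \ell=mJL. \tag{7}$$
A word $w$ of length $\ell$ consists of $JL$ blocks. Using (6) for these blocks, define its weight as $\omega_w=e^{-L}\|g_{JL}\|_1$. Call a set of measures *$w$-separated* if all pairwise $L^1$ distances exceed $\delta\omega_w/2$.

**Lemma 5.** *For every policy, $\sum_{w\in\pi[\ell]}\omega_w\le1$. For every word $w$ of length $\ell$, a $w$-separated subset of $\{\Phi_wf:\|f\|_2\le\Lambda\}$ has at most $k^{kL}$ elements.*

*Proof:* By (1) and (6), summing $\|g_j\|_1$ over the observations in block $j$ gives at most $(1+1/J)\|g_{j-1}\|_1$. The first claim follows from $(1+1/J)^{JL}\le e^L$.

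Fix $w$, and let $R=R_{JL}\cdots R_1:L^2(\gamma)\to L^2(\nu_{JL})$. The definitions telescope to $\Phi_wf=g_{JL}Rf$, so
$$\|\Phi_wf\|_1\le e^L\omega_w\|Rf\|_{L^2(\nu_{JL})}. \tag{8}$$
By (5), $10C/\sqrt k\le40\cdot2^{-17/2}<e^{-2}$. Split $R$ into $L$ groups of $J$ factors. Lemmas 3 and 4 show that $\|R\|\le C^L\le e^{-2L}k^{L/2}$, and that $R$ multiplies $k$-dimensional volumes by at most $e^{-2Lk}$.

Let $E$ be the spectral subspace of $R^*R$ for the interval $(e^{-4L},\infty)$. Every nonzero $f\in E$ has $\|Rf\|>e^{-2L}\|f\|_2$, so the volume bound forces $\dim E<k$. On $E^\perp$, the norm of $R$ is at most $e^{-2L}$.

Suppose $\|f\|_2,\|f'\|_2\le\Lambda$, and that their projections onto $E$ are within $\Lambda k^{-L/2}$ of each other. Then $\|R(f-f')\|\le3\Lambda e^{-2L}$. By (7) and (8),
$$\|\Phi_wf-\Phi_wf'\|_1\le3\Lambda e^{-L}\omega_w\le\delta\omega_w/2.$$
A $w$-separated set therefore yields points more than $\Lambda k^{-L/2}$ apart in a ball of radius $\Lambda$ in $E$. Comparing volumes, there are at most $(1+2k^{L/2})^k\le k^{kL}$ of them. ∎

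We can now count the points needed for a given error.

**Theorem 1.** *Let Assumption 1 hold, and put*
$$\kappa=c\,(M|\mathcal Y|^m)^9\ln B,\qquad N_0=(\log_2D)^{m\log_2B},$$
*where $c$ is a sufficiently large absolute constant. For every $\delta\in(0,\frac12]$ there is a set $\tilde\Sigma\subset\Sigma$ of at most $N_0\delta^{-\kappa}$ points such that $\epsilon_t\le(T-t)\delta$ for all horizons $T$ and all $t\le T$. In particular, any budget of $N\ge2^\kappa N_0$ points achieves*
$$\epsilon_t\le(T-t)\,(N_0/N)^{1/\kappa}. \tag{9}$$

*Proof:* Call $\sigma$ *regular* if it has a density with $\|\sigma\|_2\le\Lambda\|\sigma\|_1$. Let $j_0=\lceil\log_2\log_2D\rceil$. For $j\ge j_0$ and any policy, Lemma 2 shows that the irregular statistics $\Phi_w\sigma_0$, $w\in\pi[jm]$, have total mass at most $2\Theta^2/\Lambda=\delta/2$.

For each word $w$ of length $\ell$, choose a maximal $w$-separated subset $\mathcal C_w$ of $\{\Phi_w\sigma:\sigma\in\Sigma\text{ regular}\}$. Let $\tilde\Sigma$ consist of the normalizations of the nonzero measures among

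- $\Phi_{w'}\sigma_0$, for words $w'$ of length less than $mj_0+\ell$;
- $\Phi_{w'}\zeta$, for $\zeta\in\bigcup_w\mathcal C_w$ and words $w'$ of length less than $m$.

We claim that $H^t[d_{\tilde\Sigma}](\sigma_0)\le\delta$ for every $t$. The left side is zero if $t<mj_0+\ell$. Otherwise write $t=jm+\ell+i$, with $j\ge j_0$ and $0\le i<m$.

Let $\sigma\in\Sigma$ be regular. By maximality, each $\Phi_w\sigma$ lies within $\delta\omega_w/2$ of some $\zeta\in\mathcal C_w$. The function $d_{\tilde\Sigma}$ vanishes at all $i$-step successors of $\zeta$, so (1) gives $H^i[d_{\tilde\Sigma}](\Phi_w\sigma)\le\delta\omega_w/2$. By Lemma 5, $H^{\ell+i}[d_{\tilde\Sigma}](\sigma)\le\delta/2$. For irregular $\sigma$, use $H^{\ell+i}[d_{\tilde\Sigma}](\sigma)\le\|\sigma\|_1$. Summing over the statistics at time $jm$, with their masses, proves the claim. Lemma 1 now gives the error bound.

Finally, Lemma 5 and $B^{mj_0}\le B^mN_0$ give
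$$|\tilde\Sigma|\le B^{mj_0+\ell}+B^{m+\ell}k^{kL}\le2N_0B^{m+\ell}k^{kL}. \tag{10}$$
With absolute implied constants, we have $m\le\Theta$, $J=O(\ln\Theta)$, $k\ln k=O(\Theta^8\ln^9\Theta)$ and $L=O(\ln\Theta\,\ln(1/\delta))$. Hence $\ln(2B^{m+\ell}k^{kL})\le c\,\Theta^9\ln B\,\ln(1/\delta)$. ∎

Theorem 1 cannot be obtained by estimating the covering radius in [1]. To see this, partition $K=(0,1]$ into intervals $I_z$ of length $4^{-|z|}/2$, indexed by finite binary strings $z$. From $I_z$, give the next state density one on $I_{z0}\cup I_{z1}$, and spread the remaining mass uniformly on $(1,2]$. Let the sensor report the last bit of the index, or that the state is unsafe, and start uniformly on $I_\emptyset$. Assumption 1 holds with $\gamma$ uniform on $(0,2]$, $m=1$ and $M=D=2$. Yet $\Sigma$ contains infinitely many mutually singular measures, so $\delta(\tilde\Sigma)\ge1$ for every finite $\tilde\Sigma$.

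### C. Stable Dynamics with Gaussian Noise

A pointwise bound $\tau(\cdot\mid s,u)\le M\gamma$ implies (3), but such an $M$ is typically exponential in $n$, or infinite. We now verify (3) with constants that do not involve $n$.

*Assumption 2:* The continuous state obeys
$$x_{t+1}=Ax_t+f(s_t,q_{t+1},u_t)+v_t, \tag{11}$$
where the $v_t$ are independent $\mathcal N(0,W)$ vectors, $W\succ0$, and $A$ has spectral radius less than one. The drift $f$ is Borel, with Euclidean norm $|W^{-1/2}f|\le\Delta$. Let $\Pi$ solve $\Pi=A\Pi A^\top+W$, and let $a\in(0,1)$ satisfy $A\Pi A^\top\preceq a^2\Pi$. Relative to the product $\gamma$ of $\mathcal N(0,\Pi)$ and the uniform law on $\mathcal Q$, we have $\|\sigma_0\|_2\le D$ for some $D\ge2$.

Such an $a$ always exists, because $A\Pi A^\top=\Pi-W\prec\Pi$. Any $a\in(0,1)$ with $\|W^{-1/2}AW^{1/2}\|\le a$ will do, since then $\Pi\preceq W/(1-a^2)$. Compared with the dynamics in [1, Assumption 2], we require stability and a common covariance, and we allow the drift to depend on the state. Nothing is assumed about $T_q$, $\psi$ or $K$.

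We use Nelson's inequality [16] in its two-function form. Let $\xi,\xi'$ be jointly Gaussian, each standard in $\mathbb R^n$, with cross-covariance of operator norm at most $r\le1$. Then for $g,h\ge0$,
$$\mathbb E[g(\xi)h(\xi')]\le\|g(\xi)\|_{L^{1+r}}\|h(\xi')\|_{L^{1+r}}. \tag{12}$$

**Lemma 6.** *Assumption 2 implies Assumption 1, with $m=\lceil2/(1-a)\rceil$ and $M=N_q^{3/2}e^{3m\Delta^2}$.*

*Proof:* Fix a block $b$ and functions $g,h\ge0$. Start the system from $\gamma$ and apply the inputs of $b$. Dropping the factors $\psi\le1$ and $\mathbf 1_K\le1$ gives
$$\langle h,\Phi_bg\rangle\le\mathbb E[\bar g(x_0)\bar h(x_m)],$$
where $\bar g(x)=\max_qg(x,q)$, and likewise for $\bar h$. Note that $\|\bar g\|_{4/3}\le N_q^{3/4}\|g\|_{4/3}$.

Let $\mathbb E^0$ refer to the same system with $f$ replaced by zero. The likelihood ratio of the original trajectory law to this one is
$$Z=\prod_{t<m}\exp\big(\theta_t^\top\xi_t-|\theta_t|^2/2\big),\qquad \theta_t=W^{-1/2}f(s_t,q_{t+1},u_t),\quad \xi_t=W^{-1/2}(x_{t+1}-Ax_t).$$
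Under $\mathbb E^0$, the vector $\xi_t$ is standard Gaussian and independent of $(s_0,\dots,s_t,q_{t+1})$. Successive conditioning gives $\mathbb E^0Z^7\le e^{21m\Delta^2}$.

Also, under $\mathbb E^0$ the vectors $\Pi^{-1/2}x_0$ and $\Pi^{-1/2}x_m$ are jointly Gaussian and standard. Their cross-covariance has norm at most $a^m\le e^{-2}<1/7$. Apply Hölder's inequality, then (12) with $r=1/7$. Since $\frac76\cdot\frac87=\frac43$,
$$\mathbb E^0[Z\bar g(x_0)\bar h(x_m)]\le e^{3m\Delta^2}\Big(\mathbb E^0\big[\bar g(x_0)^{7/6}\bar h(x_m)^{7/6}\big]\Big)^{6/7}\le e^{3m\Delta^2}\|\bar g\|_{4/3}\|\bar h\|_{4/3}.$$
Duality yields (3) for $g\ge0$, and positivity of $\Phi_b$ extends it to all $g$. The argument is unchanged if $f$ and $T_q$ depend on the whole past. ∎

**Theorem 2.** *Under Assumption 2, the conclusions of Theorem 1 hold with*
$$\kappa=c\,N_q^{14}\exp\!\Big(\frac{27\,(3\Delta^2+\ln|\mathcal Y|)}{1-a}\Big)\ln B,\qquad N_0=(\log_2D)^{\lceil2/(1-a)\rceil\log_2B}. \tag{13}$$
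*In particular, $\kappa$ does not depend on $n$, $K$, or the kernels $T_q$ and $\psi$.*

*Proof:* Combine Theorem 1 with Lemma 6, using $m\le3/(1-a)$. ∎

The dependence on the initial distribution is mild. Suppose that $q_0$ is fixed and $x_0\sim\mathcal N(\mu_0,P_0)$, with $\beta\Pi\preceq P_0\preceq\Pi$ and $\beta>0$. A Gaussian integral gives $\|\sigma_0\|_2^2\le N_q\beta^{-n/2}\exp(|\Pi^{-1/2}\mu_0|^2)$. With the other parameters fixed, $N_0$ is then polynomial in $n$ and $|\Pi^{-1/2}\mu_0|$.

When the controller knows the drift, its size can be removed from the exponent as well.

**Corollary 1.** *Let Assumption 2 hold with $f=f(q',u)$, and suppose the observation determines the mode. Let $\ell_0\ge0$ be the least integer with $a^{\ell_0}\Delta\le\sqrt{1-a^2}$. Then Theorem 2 holds with $\Delta$ replaced by $1$ in (13) and with $N_0$ multiplied by $B^{\ell_0+1}$.*

*Proof:* Call the last $\min(t,\ell_0)$ input-observation pairs the *context* at time $t$. There are fewer than $B^{\ell_0+1}$ contexts, and the context determines
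$$\hat x_t=\sum_{0\le j<\min(t,\ell_0)}A^jf(q_{t-j},u_{t-j-1}).$$
The process $x_t-\hat x_t$ obeys (11) with a drift that is either zero or of the form $A^{\ell_0}f$. Since $(1-a^2)\Pi\preceq W\preceq\Pi$, we have $|W^{-1/2}A^{\ell_0}f|\le a^{\ell_0}\Delta/\sqrt{1-a^2}\le1$.

Express every statistic in these translated coordinates, which preserves $L^1$ distances within a context. Each block operator now depends also on its initial context. It is positive, and it satisfies (1) and, by the proof of Lemma 6, (3) with the constants for $\Delta=1$. Lemmas 2, 3 and 5 use only these properties. In the proof of Theorem 1, we may therefore choose one set $\mathcal C_w$ for each word $w$ and each initial context. This multiplies (10) by at most the number of contexts. ∎

### D. Implementation

The sets $\mathcal C_w$ in Theorem 1 were selected from all reachable statistics. They can be replaced by the output of a finite forward search, at the price of a second factor $T$ in the error. We count as one *operation* an application of $\Phi_{y,u}$ or its adjoint, an addition or scaling, an inner product, or the evaluation of an $L^1$ or $L^2$ norm. These are taken to be exact, and the cost of numerical integration is not included.

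**Proposition 1.** *Let Assumption 1 hold with known $\gamma,m,M,D$, and let $T\ge1$ and $\varepsilon\in(0,\frac12]$. A point set with $\epsilon_0\le\varepsilon$ can be constructed, and PBVI run on it, in $(N_0(T/\varepsilon)^\kappa)^{O(1)}$ operations.*

*Proof:* Use (7) with $\delta=\varepsilon/T^2$, and compute the weights from (6). Initialize a list $\mathcal P$ with the normalized nonzero regular statistics reachable at time $mj_0$, and let each $\mathcal C_w$ be empty. Process every $\sigma\in\mathcal P$ once, as follows. For each word $w$ of length $\ell$, test whether $\Phi_w\sigma$ is nonzero, regular, and farther than $\delta\omega_w/2$ from every element of $\mathcal C_w$. If so, add it to $\mathcal C_w$ and append its normalization to $\mathcal P$.

By Lemma 5, the search stops with $|\mathcal P|\le B^{mj_0}+B^\ell k^{kL}$. Let $\tilde\Sigma$ contain the normalized nonzero successors of $\sigma_0$ by at most $mj_0$ steps, and those of $\mathcal P$ by fewer than $\ell$ steps. The operation count follows from the estimate of (10).

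We have $\Lambda^{2^{-JL}}\le2$, because $L\ge\ln\Lambda$. So for $\sigma\in\mathcal P$, Lemma 2 bounds the total mass of its irregular $\ell$-step successors by $\delta/2$ under any policy. Each regular successor $\Phi_w\sigma$ has $d_{\mathcal P}(\Phi_w\sigma)\le\delta\omega_w/2$. Thus $H^\ell[d_{\mathcal P}]\le\delta$ on $\mathcal P$.

For an arbitrary statistic $\sigma$, a nearest multiple of a point of $\mathcal P$ has mass at most $2\|\sigma\|_1$. Comparing with this multiple and using (1),
$$H^\ell[d_{\mathcal P}](\sigma)\le d_{\mathcal P}(\sigma)+2\delta\|\sigma\|_1.$$
This also holds if $\mathcal P$ is empty. Moreover, $H^{mj_0}[d_{\mathcal P}](\sigma_0)\le\delta/2$, and $H^i[d_{\tilde\Sigma}]\le d_{\mathcal P}$ for $i<\ell$. Hence $H^t[d_{\tilde\Sigma}](\sigma_0)\le\delta/2+2\delta t/\ell\le T\delta$ for $t<T$. Lemma 1 gives $\epsilon_0\le T^2\delta=\varepsilon$. ∎

## IV. Examples

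### A. Temperature Regulation

The benchmark in [1] is a single room with a heater whose mode is observed. Extend it to $n$ rooms that exchange heat through a doubly stochastic matrix $P$:
$$x_{t+1}=(1-b)Px_t+c_hq_{t+1}e_1+bx_a\mathbf 1+v_t,\qquad v_t\sim\mathcal N(0,v^2I).$$
Here $b\in(0,1)$ is the rate of heat loss, $x_a$ the ambient temperature, $c_h$ the heater gain, and $q_t\in\{0,1\}$.

After subtracting $x_a\mathbf 1$, the dynamics have the form (11) with $a=1-b$ and $\Delta=c_h/v$. Corollary 1 applies to any initial law with finite $D$, any safe set, and any sensor with finitely many outputs that reports the heater mode. The exponent depends only on $b$ and the numbers of inputs and observations. It is the same for every number of rooms and every noise level $v>0$. For the value $b=0.0167$ used in [1], however, it is far too large to guide a numerical choice of $N$.

### B. A System That Requires Many Points

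We now show that exponential growth of $\kappa$ in $G=\Delta^2/(1-a)$ cannot be avoided. A drift of size $\Delta$ can hold one of exponentially many coordinates away from zero for a long time, and so the continuous state can act as a long delay line.

Fix $a\in(0,1)$ and $\Delta>0$ with $G\ge250$, and let $n=\lfloor e^{G/100}/2\rfloor\ge6$. We write $x^{(i)}$ for the coordinates of $x\in\mathbb R^n$. Put $F(x)=\Delta\,\mathrm{sgn}(x^{(i)})e_i$ if $i$ is the unique index maximizing $|x^{(i)}|$, and $F(x)=0$ in case of a tie. Then $F$ commutes with permutations and sign changes of the coordinates. Consider the chain
$$z_{j+1}=\mu(z_j)+v_j,\qquad \mu(z)=az+F(z),\qquad v_j\sim\mathcal N(0,I).$$
Its initial law is $\gamma_0=\mathcal N(0,I/(1-a^2))$ conditioned on $z_0^{(1)}>0$. Let $\chi_j=\mathbb E\,\mathrm{sgn}\,z_j^{(1)}$.

**Lemma 7.** *For $i\ne1$, $\mathbb E\,\mathrm{sgn}\,z_j^{(i)}=0$. The sequence $\chi_j$ is nonincreasing, and $\chi_{jn}\ge c_02^{-j}$ for some $c_0>0$ independent of $j$.*

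*Proof:* The first claim follows from symmetry under a sign change of coordinate $i$.

Let $p_j$ be the density of $z_j$, let $\bar z$ denote $z$ with its first coordinate negated, and put $o_j(z)=p_j(z)-p_j(\bar z)$ on the half-space $z^{(1)}>0$. Then $\chi_j=\int o_j$ and $o_0=p_0$. With $\phi$ the standard Gaussian density, reflection symmetry gives
$$o_{j+1}(z')=\int_{z^{(1)}>0}o_j(z)\,\phi(z'-\mu(z))\big(1-e^{-2\mu^{(1)}(z)z'^{(1)}}\big)\,dz.$$
Therefore
$$\chi_j=\mathbb E\Big[\mathbf 1\{z_1^{(1)},\dots,z_j^{(1)}>0\}\prod_{i<j}\big(1-e^{-2\mu^{(1)}(z_i)z_{i+1}^{(1)}}\big)\Big]. \tag{14}$$
On the indicated event all factors lie in $[0,1]$, which proves monotonicity.

Let $\theta=\Delta/(5(1-a))$, $p=e^{-G/50}$ and $\zeta_i=\sum_{l<i}a^{i-1-l}v_l$. Each coordinate of $\zeta_i$ has variance at most $1/(1-a)$, so it exceeds $\theta$ in absolute value with probability at most $p$. Šidák's inequality [20] states that centered jointly Gaussian variables $X_l$ satisfy $\mathbb P[|X_l|\le\theta\text{ for all }l]\ge\prod_l\mathbb P[|X_l|\le\theta]$. Hence the event
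$$\|z_0-5\theta e_1\|_\infty\le\theta,\qquad \|\zeta_i\|_\infty\le\theta\quad(1\le i\le j)$$
has probability at least $c_0(1-p)^{nj}$, where $c_0>0$ is the probability of the first condition.

On this event, induction shows that $z_i=5\theta e_1+a^i(z_0-5\theta e_1)+\zeta_i$ and $F(z_i)=\Delta e_1$ for $i\le j$. Indeed, the first coordinate is at least $3\theta$, and the others are at most $2\theta$ in absolute value. Also $\mu^{(1)}(z_i)\ge3\theta$, so each factor in (14) is at least $1-e^{-18\theta^2}\ge1-p$. Thus $\chi_j\ge c_0(1-p)^{(n+1)j}$. Since $n(n+1)p\le\frac12$, we have $(1-p)^{n(n+1)}\ge\frac12$, and the last claim follows. ∎

**Theorem 3.** *Let $a\in(0,1)$ and $\Delta>0$ satisfy $G=\Delta^2/(1-a)\ge250$, and let $n=\lfloor e^{G/100}/2\rfloor$. There is a PODTSHS satisfying Assumption 2 with these $n,a,\Delta$, and with $N_q=28$, $|\mathcal U|=2$, $|\mathcal Y|=4$ and $D=\sqrt{28}$, that has the following property. For some $c'>0$ and every sufficiently large $N$, there is a horizon $T\le2\log_2N+3n+4$ for which every choice of at most $N$ points gives*
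$$\epsilon_0\ge c'N^{-13/n}.$$
*This remains true if the points vary with time. Hence a bound of the form (9) for this system requires $\kappa\ge n/13$.*

*Proof:* We first define the system. A mode consists of two bits and a label in $\{\mathsf s,\mathsf r,\mathsf h,+,-,\mathsf{safe},\mathsf{fail}\}$. The first three labels stand for source, register and threshold. At each step the bits are redrawn independently and uniformly, and the observation $y_t=(y_t^1,y_t^2)$ reports them. The safe set consists of all states whose label is not $\mathsf{fail}$. The inputs are $\pm1$. Initially the label is $\mathsf s$, the bits are zero, and $x_0\sim\gamma_0$.

Let $S$ be the cyclic shift $Se_i=e_{i+1}$. Take $A=aS$ and $W=I$. The drift is $SF(x)$ when the new label is $\mathsf r$, and zero otherwise. Put $\lambda=2^{-1/n}$. Given the new bits $(y^1,y^2)$, the current $x$ and the input $u$, the label moves as follows.

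| From | To | Probability |
|---|---|---|
| $\mathsf s$ | $\mathsf s$ | $\lambda$ |
| $\mathsf s$ | $\mathsf r$ | $(1-\lambda)\,y^1\,\mathbf 1\{x^{(n)}>0\}/2$ |
| $\mathsf s$ | $\mathsf h$ | $(1-\lambda)\,y^2/4$ |
| $\mathsf r$ | $\mathsf r$ | $\lambda\,3^{-1/n}$ |
| $\mathsf r$ | $+$ if $x^{(1)}\ge0$, otherwise $-$ | $1-\lambda$ |
| $\mathsf h$ | $\mathsf h$ | $\lambda/2$ |
| $\mathsf h$ | $-$ | $1-\lambda$ |
| $\pm$ | $\mathsf{safe}$ | $\mathbf 1\{u=\pm1\}$ |
| $\mathsf{safe}$ | $\mathsf{safe}$ | $1$ |

All remaining probability goes to $\mathsf{fail}$, which is absorbing. Assumption 2 holds with $\Pi=I/(1-a^2)$.

Next we compute the loss of a policy. Condition on the bits, whose law does not depend on the policy. While the label is $\mathsf s$, the continuous state has law $\gamma_0$. The probabilities of entering $\mathsf r$ and $\mathsf h$ at time $t\ge1$ are therefore $\lambda^{t-1}(1-\lambda)y_t^1/4$ and $\lambda^{t-1}(1-\lambda)y_t^2/4$.

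After entering $\mathsf r$ at time $t$ and staying for $j$ further steps, $x_{t+j}$ has the law of $S^jz_{j+1}$, where $z_0=Sx_{t-1}$. By Lemma 7, the expected sign of its first coordinate is $\chi_{j+1}$ if $n$ divides $j$, and zero otherwise. The conditional probability of label $+$ at time $t+1$, minus that of label $-$, is thus $(1-\lambda)^2\lambda^{t-1}X_t/4$, where
$$X_t=\sum_{j\ge0}\beta_j\,y^1_{t-jn}-\sum_{j\ge0}2^{-j}y^2_{t-j},\qquad \beta_j=3^{-j}\chi_{jn+1}. \tag{15}$$
Bits with nonpositive time index are read as zero. By Lemma 7,
$$\beta_{j+1}\le\beta_j/3,\qquad \beta_j\ge c_06^{-j}/2,\qquad \sum_j\beta_j\le3/2. \tag{16}$$
Inputs affect only the passage from $\pm$ to the absorbing labels. So it is optimal to give $u_{t+1}$ the sign of $X_t$, and any policy falls short of the optimum by
$$\frac{(1-\lambda)^2}{4}\sum_{t=1}^{T-2}\lambda^{t-1}\,\mathbb E\big[|X_t|\,\mathbf 1\{u_{t+1}X_t<0\}\big]. \tag{17}$$

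It remains to bound (17) for the controller produced by PBVI. Let $r$ be the least integer with $N\le2^{rn-1}$. Put $t_0=rn$, $T=2rn+n+2$, and $t_i=2rn+i$ for $1\le i\le n$. This $T$ satisfies the stated bound. Let $g=c_036^{-r}/4$. Since $n\ge6$, we have $2^{-rn}\le g/8$ for large $N$.

Write $X_{t_i}=P_i+U_i-E_i$, where $U_i$ collects the terms of (15) with time index greater than $t_0$, and
$$P_i=\sum_{j=r+1}^{2r}\beta_j\,y^1_{t_i-jn},\qquad 0\le E_i\le2^{-rn}\le g/8.$$
By (16), different bit strings give values of $P_i$ that are at least $\beta_{2r}/2\ge g$ apart. The vector $(P_1,\dots,P_n)$ therefore determines all of $y_1^1,\dots,y^1_{t_0}$.

For a memory state $\alpha\in\tilde\Gamma_{t_0}$ and a possible value $\xi$ of $P_i$, let $e_{\alpha,i}(\xi)$ be the probability of the event
$$|\xi+U_i|\ge g/4,\qquad u_{t_i+1}(\xi+U_i)<0,$$
when the controller is run from $\alpha$ at time $t_0$. This event depends only on the bits after $t_0$.

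Let $\xi<\xi'$ be two possible values. The $y^2$ sum in $U_i$ is independent of the $y^1$ bits, and is uniform on a grid in $[0,2)$ of spacing at most $g/8$. The condition $-U_i\in[\xi+g/4,\xi+3g/4]$ places this sum in an interval of length $g/2$, which lies in $[0,3/2]$ by (16). So the condition has probability at least $g/8$. When it holds, $\xi+U_i\le-g/4$ and $\xi'+U_i\ge g/4$, and the input has the wrong sign for one of them. Hence
$$e_{\alpha,i}(\xi)+e_{\alpha,i}(\xi')\ge g/8.$$

For each $\alpha$, at most one string $y^1_1,\dots,y^1_{t_0}$ can therefore satisfy $e_{\alpha,i}(P_i)<g/16$ for all $i$. There are $2^{rn}$ equally likely strings and at most $2^{rn-1}$ memory states. With probability at least $\frac12$, the actual memory state thus has $e_{\alpha,i}(P_i)\ge g/16$ for some $i$. On the corresponding event, $X_{t_i}$ has the sign of $P_i+U_i$ and $|X_{t_i}|\ge g/8$. By (17),
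$$\epsilon_0\ge\frac{(1-\lambda)^2\lambda^T}{4}\cdot\frac12\cdot\frac g{16}\cdot\frac g8\ge c_1(4\cdot36^2)^{-r}\ge c_12^{-13r},$$
where $c_1>0$ does not depend on $N$. Minimality of $r$ gives $2^{(r-1)n-1}<N$, which proves the lower bound. Since $T=O(\log N)$, comparison with (9) gives $\kappa\ge n/13$. ∎

Consider all systems satisfying Assumption 2 with given $a$ and $\Delta\ge1$, in any dimension, with 28 modes, two inputs and four observations. By Theorems 2 and 3, the best exponent valid for all of them lies between $e^{c_2G}$ and $e^{c_3G}$ for large $G$, where $c_2,c_3>0$ are absolute constants.

## V. Conclusion

The error bound of [1] depends on a covering radius in an infinite dimensional space. We have replaced it by an explicit polynomial rate in the number of points, for systems with finitely many inputs and observations that satisfy Assumption 1. For the stable Gaussian systems of Assumption 2, the exponent is independent of the state dimension and the safe set, and it requires no observability or filter stability. Its exponential growth in $\Delta^2/(1-a)$ is necessary.

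The constants have not been optimized, and we do not know whether the dependence on $|\mathcal Y|$ or the linear factor in the horizon is sharp. Mode dependent matrices and covariances are not covered by Theorem 2. It also remains to combine the operation count of Proposition 1 with a numerical representation of the statistics that is efficient in high dimension.
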